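# Learning Halfspaces with Malicious Noise in $r$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier removal is an iterative process: it measures the data, discards suspicious points, and measures again. We determine what each iteration is worth. The problem we study is learning an origin-centered halfspace to error $\epsilon$, under the uniform distribution on the sphere in $\mathbf R^n$ and with malicious noise, from $r$ rounds of polynomially many statistical queries. Let
$$\theta_1=\tfrac12,\qquad \theta_r=\tfrac14\left(\tfrac23\right)^{r-2}\quad(r\ge2).$$
For every fixed $r$ we prove the following.

- A $\mathrm{poly}(n,1/\epsilon)$-time algorithm with $r$ rounds tolerates noise rate $\Omega(\epsilon n^{-\theta_r})$.
- For any fixed $\delta>0$, no algorithm with $r$ rounds tolerates noise rate $\epsilon n^{-\theta_r+\delta}$, whatever its running time.

The optimal exponents are therefore $\frac12,\frac14,\frac16,\frac19,\frac2{27},\dots$. The algorithm filters with Hermite moments whose degree halves in each round, and then takes a single average. The lower bound uses $r$ nested layers of noise, built from random linear maps over $\mathbf F_2$, each of which conceals the layer below it.

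## 1 Introduction

An origin-centered *halfspace* is a function $f(x)=\mathrm{sign}(u\cdot x)$. When $x$ is uniform on the sphere, the average of $f(x)x$ points along $u$, so one statistic suffices to learn $f$. Under *malicious noise*, an $\eta$ fraction of the labeled examples comes from an adversary, who can use them to move this average.

Kalai, Klivans, Mansour and Servedio [11] showed that averaging still works for $\eta$ up to about $\epsilon/\sqrt n$. By first discarding examples that lie unusually close together, they reached about $\epsilon/n^{1/4}$. Klivans, Long and Servedio [14] cleaned the data repeatedly, recomputing its principal component after every deletion, and reached $\Omega(\epsilon^2/\log(n/\epsilon))$. Awasthi, Balcan and Long [2] later obtained the optimal order $\Omega(\epsilon)$.

So no cleaning gives the exponent $1/2$, one cleaning gives $1/4$, and unlimited cleaning gives $0$. This paper asks how the sequence continues. In particular, is the repetition in [14] needed at all, or could a better choice of statistics do the same work at once?

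**Rounds.** A learner that stores the sample has to read it only once, so the question concerns learners that see the data through statistics. We use Kearns's statistical query model [13]. The examples follow $P=(1-\eta)\,\mathcal U_f+\eta Q$, where $\mathcal U_f$ is the clean distribution and $Q$ is arbitrary. In one *round* the learner submits a list of bounded functions and receives their expectations under $P$, up to an inverse polynomial tolerance. The list may depend on the answers from earlier rounds. Rounds of queries correspond to rounds of interaction in distributed and locally private learning [12, 3].

### 1.1 Main Results

We first give an algorithm for each number of rounds.

**Theorem 1.** *Fix $r\ge1$. Origin-centered halfspaces can be learned to error $\epsilon$ under the uniform distribution on the sphere, in $r$ rounds and $\mathrm{poly}(n,1/\epsilon)$ time, with malicious noise at rate $\eta=\Omega(\epsilon n^{-\theta_r})$. Only the last round uses the labels.*

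We then show that every one of these exponents is optimal.

**Theorem 2.** *Fix $r\ge1$, $0<\delta<\theta_r$ and $D\ge1$, and let $n^{-D}\le\epsilon\le1/2$. Consider any $r$-round algorithm that makes at most $n^D$ queries of tolerance $n^{-D}$. There are an origin-centered halfspace, a noise distribution of rate $\eta=\epsilon n^{-\theta_r+\delta}$, and a valid oracle for which the algorithm's hypothesis has error at least $\epsilon$ with probability at least $1/2-o(1)$.*

Theorem 2 places no restriction on running time or on the form of the hypothesis. It shows that the two exponents of [11] are the best possible for one and two rounds. Together the theorems show that each further round gains a polynomial factor, and that no constant number of rounds achieves the rate of [14]. The first three exponents might suggest the formula $1/(2r)$, but from the fourth round on one can do better.

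Iterative filtering has become a basic tool of robust statistics [5, 16], and its iteration count has been studied as a route to faster algorithms. The mean estimator of Lai, Rao and Vempala [16] has $O(\log n)$ levels. The filter of Dong, Hopkins and Li [10] has $O(\log^2n)$ iterations; see also [6]. These analyses concern particular algorithms with a growing number of rounds.

Daniely and Feldman [4] and Dagan and Feldman [3] proved that distribution-free learning of halfspaces requires interaction. Their lower bounds do not cover two rounds, and both papers ask about the multi-round case in that setting. We know of no earlier work that finds the optimal noise exponent of a high-dimensional learning problem for every number of rounds.

### 1.2 Techniques

**Halving the Degree.** Say that the surviving noise has *size $c$ up to degree $k$* if no part of it can shift the Hermite moment of degree $q\le k$ by more than $O(c^q)$. Our first round brings the size down to $n^{1/4}$, up to any constant degree. It is a higher-degree, query-based version of the cleaning rule of [11].

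The main step shows that one more round turns size $c$ up to degree $2k$ into size $c^{2/3}$ up to degree $k$. We start at degree $2^{r-2}$. After $r-1$ rounds the size is $n^{\theta_r}$ at degree one, which is exactly what averaging needs. Filtering with polynomials and recovering a halfspace from its average are known ideas [9, 15]. The new ingredient is the exchange of degree for size.

**Layers of Noise.** Statistical queries have difficulty detecting a distribution in a hidden direction beyond its low-degree moments [8, 7]. We use one layer of noise to cancel the moments that identify the target, a second to cancel the moments that identify the first, and so on. Each round then uncovers only one layer, much as in lower bounds for parallel optimization [17].

The difficulty is to make the layers small enough to match Theorem 1. Suppose a layer has $m$ coordinates of magnitude $\sigma$. We hide each coordinate in its own block of about $\sigma^2$ dimensions. If the layer has enough sign symmetries, only $O(m^{\ell/2})$ of the $m^\ell$ blocks of its $\ell$-th moment are nonzero.

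We cancel those blocks with sparse vectors, supported on random subspaces of an index set over $\mathbf F_2$. After a Hadamard transform, the new layer again has small coordinates and enough symmetries, so the construction can be repeated. Each repetition raises $m\sigma^4$ to the power $3/2$, mirroring the algorithm.

**Organization.** Section 2 proves Theorem 1 and Section 3 proves Theorem 2. Appendix A gives the definitions and the facts about Hermite tensors that we use. Appendix B proves a one-dimensional estimate.

## 2 Learning in $r$ rounds

We scale the sphere to radius $\sqrt n$, write $\mathcal U$ for the uniform distribution on it, and write $\gamma$ for the standard Gaussian. The norm $\|\cdot\|$ of a tensor is the Frobenius norm. The letter $C$ denotes constants that depend only on $r$ and may change from line to line.

Let $H_q(x)$ be the Hermite tensor of order $q$, so that $H_0=1$, $H_1=x$ and $H_2=xx^T-I$. For a symmetric tensor $M$, let $M[H_a(x)]$ be its contraction with $H_a(x)$ along $a$ slots.

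### 2.1 The Algorithm: Filtering at Decreasing Degrees

The algorithm maintains a set $\mathcal S$ of surviving points, initially the whole sphere. To *test* with a nonnegative polynomial $g$ is to delete from $\mathcal S$ every $x$ with $g(x)>t\,\mathbf E_\gamma g$. Here $t$ is a large constant depending on $r$.

Let $\nu_0$ be the $x$-marginal of $Q$. Let $\nu_j$ be its restriction to $\mathcal S$ after round $j$, without renormalization. Put $k_j=2^{r-1-j}$.

1. *Round $1$, if $r\ge2$.* For $1\le q\le k_1$, obtain a positive semidefinite estimate $\hat\Sigma_q$ of $\Sigma_q=\int H_qH_q^T\,d\nu_0$. Test with $\langle H_q(x),\hat\Sigma_qH_q(x)\rangle$.
2. *Rounds $j=2,\dots,r-1$.* For $1\le i\le k_j$, obtain a symmetric estimate $\hat M_{2i}$ of $M_{2i}=\int H_{2i}\,d\nu_{j-1}$. Test with $\|\hat M_{2i}[H_a(x)]\|^2$ for each $1\le a\le i$.
3. *Round $r$.* Estimate $v=(1-\eta)^{-1}\mathbf E_P[\mathbf 1_{x\in\mathcal S}\,yx]$.
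4. Define $d(w)=\mathbf E_{\mathcal U}[\mathbf 1_{x\notin\mathcal S}\,\mathrm{sign}(w\cdot x)\,x]$. Starting from any unit vector $w$, repeat $\lceil\log_2(2/\epsilon)\rceil$ times: replace $w$ by the unit vector in the direction of an estimate of $v+d(w)$. Output $\mathrm{sign}(w\cdot x)$.

We may assume that $\eta$ equals the largest rate allowed by Theorem 1, since a smaller rate is a special case. For any function $\phi$ of $x$ alone,
$$\int\phi\,d\nu_0=\frac{\mathbf E_P\phi-(1-\eta)\mathbf E_{\mathcal U}\phi}{\eta}.$$
The learner estimates expectations under $\mathcal U$ by drawing its own samples, so Step 4 needs no queries.

With inverse polynomial tolerance and polynomial time, we can therefore make all estimates in Steps 1 and 2 accurate to $n^{-2^r}$ in norm. Likewise, the estimates of $v$ and $d(w)$ can be made accurate to $\epsilon/20$. All of this holds with probability at least $9/10$, and we assume it from now on.

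### 2.2 Properties of the clean examples

The tests may delete a small constant fraction of the clean examples, and Step 4 corrects for the loss. To show that it succeeds, we need the loss to be small even on thin regions. A *wedge* is the set on which two distinct origin-centered halfspaces disagree.

**Lemma 1.** *If $g$ is a nonnegative polynomial of degree at most $2^r$ and $\Delta$ is a wedge, then $\mathbf E_{\mathcal U}[g\mid\Delta]\le C\,\mathbf E_\gamma g$.*

*Proof.* Membership in $\Delta$ depends only on the angle of the projection of $x$ to a certain plane. The conditional mean of $g$ given this angle is a nonnegative trigonometric polynomial of degree at most $2^r$. Each of its Fourier coefficients is bounded by its mean, so it is everywhere at most $C\,\mathbf E_{\mathcal U}g$.

The mean of $g$ on the sphere of radius $\rho$ is a nonnegative polynomial $G(\rho)$ of degree at most $2^r$. By equivalence of norms on such polynomials, $G(\sqrt n)\le C\int_{\sqrt n}^{\sqrt n+1}G$. On this interval, the density of the length of a Gaussian vector is bounded below by an absolute constant. Hence $G(\sqrt n)\le C\,\mathbf E_\gamma g$. □

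**Corollary 1.** *If $t$ is large enough, then $\|d(w)-d(w')\|\le\|w-w'\|/6$ for all unit vectors $w,w'$.*

*Proof.* Let $\Delta$ be the wedge of $w$ and $w'$, so that $\Pr[\Delta]\le\|w-w'\|/2$. There are at most $C$ tests. Lemma 1 and Markov's inequality therefore give $\Pr[x\notin\mathcal S\mid\Delta]\le C/t$, with $C$ independent of $t$.

Lemma 1 also gives $\mathbf E[(e\cdot x)^2\mid\Delta]\le C$ for every unit vector $e$. By Cauchy–Schwarz,
$$|e\cdot(d(w)-d(w'))|\le2\Pr[\Delta]\;\mathbf E\big[\mathbf 1_{x\notin\mathcal S}|e\cdot x|\ \big|\ \Delta\big]\le Ct^{-1/2}\|w-w'\|.\qquad\square$$

We fix such a $t$ and allow later constants to depend on it.

### 2.3 What survives the first round

For a measure $\nu$ of mass at most one, define
$$b_q(\nu)=\sup_{|h|\le1}\Big\|\int h(x)H_q(x)\,d\nu(x)\Big\|.$$
In particular $b_0(\nu)\le1$.

**Lemma 2.** *For $q\le k_1$ we have $b_q(\nu_1)\le Cn^{q/4}$.*

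*Proof.* By (H1) in Appendix A, $\mathrm{tr}\,\Sigma_q\le Cn^q$, and every point that passes the test has $\|\Sigma_q^{1/2}H_q(x)\|^2\le Cn^q$. Let $A=\int hH_q\,d\nu_1$ with $|h|\le1$. Then
$$\|A\|^2=\int h\langle A,H_q\rangle\,d\nu_1\le\Big(\int\langle A,H_q\rangle^2d\nu_0\Big)^{1/2}=\|\Sigma_q^{1/2}A\|\le\int\|\Sigma_q^{1/2}H_q\|\,d\nu_1\le Cn^{q/2}.\qquad\square$$

### 2.4 Trading degree for size

We need a form of the little Grothendieck inequality (see [19]). We include its standard proof.

**Lemma 3.** *If $\varphi$ is vector-valued and $\|\varphi\|\le1$ almost everywhere with respect to $\nu$, then $\|\int\varphi\otimes H_q\,d\nu\|\le\sqrt{\pi/2}\;b_q(\nu)$.*

*Proof.* Let $g$ be a standard Gaussian vector and put $h_g(x)=\|\varphi(x)\|\,\mathrm{sign}(g\cdot\varphi(x))$. Then $\varphi(x)=\sqrt{\pi/2}\,\mathbf E[g\,h_g(x)]$. The integral therefore equals $\sqrt{\pi/2}\,\mathbf E[g\otimes A_g]$, where $A_g=\int h_gH_q\,d\nu$. Bessel's inequality gives $\|\mathbf E[g\otimes A_g]\|^2\le\mathbf E\|A_g\|^2\le b_q(\nu)^2$. □

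The next lemma is the source of the ratio $2/3$.

**Lemma 4.** *Let $2\le j\le r-1$ and $c\ge1$. If $b_{2i}(\nu_{j-1})\le Cc^{3i}$ for all $i\le k_j$, then $b_q(\nu_j)\le Cc^q$ for all $q\le k_j$.*

*Proof.* The hypothesis gives $\|M_{2i}\|\le Cc^{3i}$. By (H1), every point that survives round $j$ satisfies
$$\|M_{2i}[H_a(x)]\|\le Cc^{3i}\qquad(0\le a\le i\le k_j).\tag{1}$$

We use induction on $q$, the case $q=0$ being trivial. Let $A=\int hH_q\,d\nu_j$ with $|h|\le1$. Cauchy–Schwarz and the product formula (H2) give
$$\|A\|^4\le\int\langle A,H_q\rangle^2\,d\nu_{j-1}=\sum_{i=0}^q(q-i)!\binom qi^2\big\langle A,(M_{2i}\otimes I)A\big\rangle.$$
Here $M_{2i}$ acts as a matrix on the first $i$ slots of $A$. Since $M_0\le1$, it follows that
$$\|A\|^3\le C\|A\|+C\sum_{i=1}^q\|(M_{2i}\otimes I)A\|.\tag{2}$$

By (H3), $(M_{2i}\otimes I)A$ is a sum of at most $C$ tensors. Up to sign and a permutation of slots, each has the form
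$$\int h(x)\,M_{2i}[H_{i-p}(x)]\otimes H_{q-i-p}(x)\,d\nu_j(x),\qquad 0\le p\le\min(i,q-i).$$
By (1) and Lemma 3, such a tensor has norm at most $Cc^{3i}\,b_{q-i-p}(\nu_j)$. For $i\ge1$, the inductive hypothesis bounds this by $Cc^{3i+q-i}\le Cc^{3q}$. Thus (2) gives $\|A\|^3\le C\|A\|+Cc^{3q}$, and so $\|A\|\le Cc^q$. □

### 2.5 Proof of Theorem 1

Lemmas 2 and 4 show that $b_q(\nu_j)\le Cn^{q\theta_{j+1}}$ for $1\le j\le r-1$ and $q\le k_j$. In particular, $b_1(\nu_{r-1})\le Cn^{\theta_r}$. This last bound also holds for $r=1$, because $\|x\|=\sqrt n$.

Let $u$ be the unit normal of the target, and let $a_n=\mathbf E_{\mathcal U}|x_1|\ge\sqrt{2/\pi}$. The clean examples contribute exactly $a_nu-d(u)$ to $v$. Taking $h(x)=\mathbf E_Q[y\mid x]$ shows that the noise contributes a vector of length at most $C\eta n^{\theta_r}$. This is at most $\epsilon/20$ when $\eta$ is a small enough multiple of $\epsilon n^{-\theta_r}$.

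By Corollary 1, the vector normalized in Step 4 is then within $\|w-u\|/6+\epsilon/6$ of $a_nu$. After normalization, its distance from $u$ is at most $2/a_n\le3$ times this. Hence
$$\|w_{\rm new}-u\|\le\tfrac12\|w-u\|+\tfrac\epsilon2.$$
The final $w$ satisfies $\|w-u\|\le2\epsilon$, so its error is at most $\epsilon$. □

## 3 A matching lower bound

In this section $k\ge2$ is a constant integer, chosen in Section 3.3. Constants may depend on $r$ and $k$.

It is enough to construct distributions $P'$ on $\mathbf R^n\setminus\{0\}$ that satisfy
$$P'\ge(1-\eta)\cdot2\cdot\mathbf 1[w\cdot z>0]\,\gamma.\tag{3}$$
Indeed, draw $z\sim P'$ and a uniform sign $y$, and output $(y\sqrt n\,z/\|z\|,\,y)$. This is an example for the target $\mathrm{sign}(w\cdot x)$ with malicious noise at rate $\eta$. Every query about it is a query about $z$.

We repeatedly use the following consequence of the Hahn–Banach theorem.

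> **(D)** Let $B$ be a compactly supported probability measure, and let $\Lambda$ be a linear functional on the polynomials of degree at most $k$. If $|\Lambda(g)|\le C\,\mathbf E_B|g|$ for all such $g$, then $\Lambda(g)=\mathbf E_B[hg]$ for some function $h$ with $|h|\le C$.

We always take the $h$ of least $L^2(B)$ norm, so that it depends measurably on $\Lambda$.

### 3.1 Hiding each coordinate in a block

Let $J$ be a large integer. Let $\tau:\mathbf R\to(-1,1)$ be the odd increasing map that carries a standard Gaussian to the first coordinate of a uniform point of $\mathbb S^{J-1}$.

**Lemma 5.** *There is a polynomial $q$ of degree at most $k$, with coefficients bounded by $C$, such that for all $x$, writing $y=x/\sqrt J$,*
$$|\tau(x)-y|\le C(|y|^3+J^{-1}),\qquad|\tau(x)-q(y)|\le C(|y|^k+J^{-k}).$$

*Proof.* See Appendix B. □

Let $X$ be a finite set. A *key* is a family $v=(v_a)_{a\in X}$ of unit vectors in $\mathbf R^J$. The *lift* of $x\in\mathbf R^X$ is the random vector $z\in(\mathbf R^J)^X$ with blocks
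$$z_a=R_a\Big(\tau(x_a)\,v_a+\sqrt{1-\tau(x_a)^2}\;\omega_a\Big).$$
Here $R_a$ is distributed as the length of a standard Gaussian in $\mathbf R^J$, and $\omega_a$ is a uniform unit vector orthogonal to $v_a$. All of these variables are independent.

Write $\mathcal L_v$ for the induced map on signed measures. Three properties follow directly from the definition.

- **(L1)** $\mathcal L_v\gamma=\gamma$, and $x$ is a function of $z$ and $v$.
- **(L2)** For fixed $x$ and a uniformly random key, $z$ is a standard Gaussian.
- **(L3)** Negating $x_a$ has the same effect on the law of $z$ as negating $z_a$.

The lift is not linear, but on Gaussian inputs it nearly preserves linear functions.

**Lemma 6.** *Let $x\sim\gamma$, let $z$ be its lift, and let $w\in\mathbf R^X$ be a unit vector. The unit vector $w'=(w_av_a)_a$ satisfies $\|w\cdot x-w'\cdot z\|_{L^k}\le CJ^{-1/2}$.*

*Proof.* The difference is $\sum_aw_ae_a$, where
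$$e_a=x_a-R_a\tau(x_a)=x_a\big(1-R_a/\sqrt J\big)+R_a\big(x_a/\sqrt J-\tau(x_a)\big).$$
Lemma 5 and the bound $\|R_a-\sqrt J\|_{L^k}\le C$ give $\|e_a\|_{L^k}\le CJ^{-1/2}$. The $e_a$ are independent and symmetric, so the claim follows from the inequalities of Khintchine and Minkowski. □

A query that is chosen without knowledge of the key sees only low-degree moments.

**Lemma 7.** *Let $\sigma,\kappa\ge1$ and $J\ge\kappa^2\sigma^2$. Let $\Lambda$ be a signed measure on $\mathbf R^X$, of total variation at most $C$, whose moments of degrees $0,\dots,k$ vanish. Put $T(\Lambda)=\int_{\|x\|_\infty>\sigma}\|x\|_\infty^k\,d|\Lambda|$. Then for every $\phi$ with values in $[-1,1]$ and a uniformly random key,*
$$\mathbf E_v\Big|\int\phi\,d\mathcal L_v\Lambda\Big|\le C\big(\kappa^{-k}+T(\Lambda)\big).$$

*Proof.* After averaging over the radii, we may regard $\phi$ as a function on $(\mathbb S^{J-1})^X$. Consider the operator that averages a function on $\mathbb S^{J-1}$ over the points having inner product $t$ with a given point. By the Funk–Hecke formula and Laplace's integral representation [1], it multiplies spherical harmonics of degree $\ell$ by
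$$p_\ell(t)=\mathbf E\big(t+\mathrm i\sqrt{1-t^2}\,\omega\big)^\ell,$$
where $\omega$ is a coordinate of a uniform point of $\mathbb S^{J-2}$.

Expand $\phi$ in products of spherical harmonics. By Parseval's identity, it suffices to prove that for every choice of degrees $(\ell_a)$,
$$\Big|\int\prod_ap_{\ell_a}(\tau(x_a))\,d\Lambda\Big|\le C\big(\kappa^{-k}+T(\Lambda)\big).$$
The integrand is bounded by one. On the cube $\|x\|_\infty\le\sigma$, Lemma 5 gives $|\tau(x_a)|\le C/\kappa$.

Suppose first that $\sum\ell_a>k$. Choose integers $0\le\ell_a'\le\ell_a$ with sum $k$. The complex number in the formula for $p_\ell$ has modulus at most one, and $\|\omega\|_{L^k}\le C/\kappa$. On the cube, the integrand is therefore at most
$$\prod_a\mathbf E\big(|\tau(x_a)|+|\omega|\big)^{\ell'_a}\le C\kappa^{-k}$$
in absolute value. The complement of the cube contributes at most $T(\Lambda)$.

Now suppose that $\sum\ell_a\le k$. The integrand is a polynomial with bounded coefficients in at most $k$ of the numbers $\tau(x_a)$. Replace each of them by $q(x_a/\sqrt J)$ and discard the monomials of degree greater than $k$. The resulting polynomial integrates to zero against $\Lambda$. It differs from the integrand by at most $C\kappa^{-k}$ on the cube, and by at most $C\|x\|_\infty^k$ elsewhere. □

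### 3.2 Concealing one layer with the next

Our index sets have the form $X=E_1\times\dots\times E_p$, where the $E_i$ are vector spaces over $\mathbf F_2$ and $p\le2^r$. Put $m=|X|$.

Let $B$ be a probability measure on $\mathbf R^X$ that is invariant under a group $\Gamma\subseteq\{\pm1\}^X$ of coordinate sign changes. A tuple $\mathbf a=(a_1,\dots,a_\ell)\in X^\ell$ is *balanced* if $\prod_tc(a_t)=1$ for all $c\in\Gamma$. We call $B$ *regular* if $\Gamma$ can be chosen so that, for every $\ell\le k$:

1. there are at most $Cm^{\ell/2}$ balanced $\ell$-tuples; and
2. applying any linear maps $E_i\to E_i$ to all entries of a balanced tuple gives a balanced tuple.

The following lemma is the main construction. We use $\lambda=1/2$ for the intermediate layers and $\lambda=1$ for the outermost one.

**Lemma 8.** *Let $B$ be regular on $\mathbf R^X$, with every $\dim E_i$ even. Let $J$ be a power of two and let $\lambda\in\{1/2,1\}$. There are a probability measure $B'$ on $(\mathbf R^J)^X$ and an orthonormal basis of that space with the following properties.*

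*(a) For every key $v$ and every polynomial $g$ of degree at most $k$, we have $|\mathbf E_{\mathcal L_vB}\,g|\le C\,\mathbf E_{B'}|g|$.*

*(b) In the new basis, every point in the support of $B'$ has all coordinates bounded by $CJ^{1/2}m^{(1-\lambda)/4}$.*

*(c) If $\lambda=1/2$, then $B'$ is regular in the new basis. Its index set has two factors of dimension $\frac12\dim E_i$ for each $i$, and one of dimension $\log_2J$.*

*Proof.* Split $E_i=F_i\oplus G_i$ with $\dim G_i=\lambda\dim E_i$, and put $Y_i=F_i\oplus\mathbf F_2^k$. Let $F$, $G$ and $Y$ be the products of these spaces, so that $X=F\times G$. Let $\pi:Y\to F$ be the projection.

Choose the following independently and uniformly:

- linear maps $L_i:Y_i\to G_i$, which together form a map $L:Y\to G$;
- vectors $\zeta_{y,t}\in\{\pm1\}^J$, for $y\in Y$ and $1\le t\le k$;
- a scalar $\rho\in[-1,1]$.

With $e_a$ denoting the standard basis of $\mathbf R^X$, let $B'$ be the law of $\rho Z$, where
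$$Z=S\sum_{y\in Y}\sum_{t=1}^ke_{(\pi y,\,Ly)}\otimes\zeta_{y,t},\qquad S=J^{1/2}m^{(1+\lambda)/4}.$$

*Part (a).* By equivalence of norms on univariate polynomials, each homogeneous part $g_\ell$ of $g$ satisfies $|g_\ell(Z)|\le C\,\mathbf E_\rho|g(\rho Z)|$. It therefore suffices to prove $|\mathbf E_{\mathcal L_vB}\,g|\le C\,\mathbf E|g(Z)|$ when $g$ is homogeneous of degree $\ell$, with $1\le\ell\le k$.

Using the symmetric coefficient tensor of $g$, write
$$g(z)=\sum_{\mathbf a\in X^\ell}\langle g_{\mathbf a},z_{a_1}\otimes\dots\otimes z_{a_\ell}\rangle,\qquad M_{\mathbf a}=\mathbf E_{\mathcal L_vB}[z_{a_1}\otimes\dots\otimes z_{a_\ell}].$$
Since $\|z_a\|=R_a$, we have $\|M_{\mathbf a}\|\le CJ^{\ell/2}$. By (L3), $M_{\mathbf a}=0$ unless $\mathbf a$ is balanced.

Fix a balanced $\mathbf a$. Let $d_i$ be the dimension of the span of its $E_i$-components, and put $W(\mathbf a)=\prod_i|E_i|^{d_i}$. This is the number of images of $\mathbf a$ under linear maps of the factors. Regularity therefore gives
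$$W(\mathbf a)\le Cm^{\ell/2}.\tag{4}$$

For each $i$, choose a linear map $E_i\to\mathbf F_2^k$ that is injective on this span. Appending its values to the $F_i$-components of $\mathbf a$ gives a tuple $\mathbf y(\mathbf a)\in Y^\ell$. In each factor, $\mathbf y(\mathbf a)$ satisfies exactly the same linear relations as $\mathbf a$.

Let $\mathcal E_{\mathbf a}$ be the event that $(\pi y_t(\mathbf a),Ly_t(\mathbf a))=a_t$ for all $t$. This event prescribes each $L_i$, consistently, on a subspace of dimension $d_i$. Hence $\Pr[\mathcal E_{\mathbf a}]=W(\mathbf a)^{-\lambda}$. Define
$$h=\frac1{\ell!\,S^\ell}\sum_{\mathbf a\text{ balanced}}W(\mathbf a)^\lambda\,\mathbf 1_{\mathcal E_{\mathbf a}}\,\big\langle M_{\mathbf a},\ \zeta_{y_1(\mathbf a),1}\otimes\dots\otimes\zeta_{y_\ell(\mathbf a),\ell}\big\rangle.$$

The $\ell$ sign vectors in each term are independent, because their second indices differ. On $\mathcal E_{\mathbf a}$, the coefficient of their tensor product in $g(Z)$ is $\ell!\,S^\ell g_{\mathbf a}$. Consequently
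$$\mathbf E[h\,g(Z)]=\sum_{\mathbf a}\langle g_{\mathbf a},M_{\mathbf a}\rangle=\mathbf E_{\mathcal L_vB}\,g.\tag{5}$$

Now fix $L$. A tuple $\mathbf a$ for which $\mathcal E_{\mathbf a}$ holds is determined by $\mathbf y(\mathbf a)$, so the nonzero terms of $h$ are orthogonal. The number of tuples in $Y^\ell$ with given ranks $(d_i)$ is at most $C\prod_i|Y_i|^{d_i}\le CW^{1-\lambda}$, where $W=\prod_i|E_i|^{d_i}$. There are at most $C$ choices of ranks. Using (4), we obtain for every $L$
$$\mathbf E_\zeta h^2\le CS^{-2\ell}J^\ell\max_{\mathbf a\text{ balanced}}W(\mathbf a)^{1+\lambda}\le CS^{-2\ell}J^\ell m^{(1+\lambda)\ell/2}=C.$$

A polynomial of degree at most $k$ in independent signs has $L^2$ norm at most $e^k$ times its $L^1$ norm [18, Chapter 9]. Thus $|\mathbf E_\zeta[h\,g(Z)]|\le C\,\mathbf E_\zeta|g(Z)|$. Averaging over $L$ and using (5) proves (a).

*Part (b).* Apply the Hadamard transform along $G$. The new coordinates are indexed by $(x,j,\xi)\in F\times[J]\times G$. The corresponding coordinate of $Z$ is
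$$S\,m^{-\lambda/2}\sum_{y\in\pi^{-1}(x)}\sum_{t=1}^k\zeta_{y,t}(j)\,(-1)^{\xi\cdot Ly}.\tag{6}$$
The sum has $k2^{pk}\le C$ terms, which proves (b).

*Part (c).* Identify $[J]$ with a vector space over $\mathbf F_2$. Consider the sign changes
$$(-1)^{e(x,j)+\sum_i\xi_i\cdot N_ix_i},$$
where $e$ is any $\mathbf F_2$-valued function and the maps $N_i:F_i\to G_i$ are linear. In (6), such a change can be absorbed by altering the signs $\zeta$ and replacing $L_i$ with $L_i+N_i\pi$. So $B'$ is invariant under this group.

A tuple $((x_t,j_t,\xi_t))_{t\le\ell}$ is balanced exactly when every pair $(x,j)$ occurs an even number of times and
$$\sum_t\xi_{t,i}\otimes x_{t,i}=0\quad\text{for every }i.$$
Both conditions are preserved by linear maps of the factors.

It remains to count balanced tuples. We must have $\ell=2q$, and we can group the positions into $q$ pairs that share $(x,j)$. There are at most $C$ pairings. There are $J^q$ choices of the $j$'s, and $|G|^q$ choices of the first $\xi$ in each pair.

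Let $\xi'_t$ be the sum of the two $\xi$'s in pair $t$. In factor $i$, at most $C|F_i|^d$ choices of $(x_{t,i})_{t\le q}$ have rank $d$. For each of them, the equation $\sum_t\xi'_{t,i}\otimes x_{t,i}=0$ has $|G_i|^{q-d}$ solutions. Since $|F_i|=|G_i|$, factor $i$ contributes at most $C|G_i|^q$ choices.

The total is at most $C(J|G|^2)^q=C(mJ)^{\ell/2}$. The new index set has size $mJ$, so this proves (c). □

### 3.3 The noise distribution

Set $\alpha=n^{-\theta_r+4\delta/5}$ and $\kappa=n^{\delta/6}$. Choose $k$ so that $\kappa^{-k}\le n^{-2D-1}$.

**The layers.** We define measures $B_j$ on $\mathbf R^{X_j}$ with coordinates bounded by $\sigma_j$, and write $m_j=|X_j|$. In each layer, $J_j$ is the least power of $2^{2^r}$ that is at least $\kappa^2\sigma_j^2$. This choice keeps all the dimensions even when we need them to be.

Let $X_1$ be a single point. Let $B_1$ be uniform on $[-\sigma_1,\sigma_1]$, where $\sigma_1$ is a large constant multiple of $1/\alpha$. This measure is regular, with $p=0$ and trivial $\Gamma$.

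For $j<r$, obtain $B_{j+1}$ from $B_j$ by Lemma 8 with $J=J_j$. Use $\lambda=1/2$ if $j+1<r$, and $\lambda=1$ if $j+1=r$. Let $\sigma_{j+1}$ be the bound in part (b). Then
$$m_{j+1}=m_jJ_j,\qquad J_{j+1}=\Theta\big(\kappa^2J_jm_j^{(1-\lambda)/2}\big).$$

The quantity $c_j=\kappa^8m_jJ_j^2$ satisfies $c_1=\Theta(\kappa^{12}\alpha^{-4})$, and $c_{j+1}=\Theta(c_j^{3/2})$ for $j+1<r$. For $r\ge2$, the dimension after the last lift is therefore
$$N=m_rJ_r=\Theta(\kappa^2m_{r-1}J_{r-1}^2)=O(c_{r-1})=O\big((\kappa^3/\alpha)^{1/\theta_r}\big)=o(n).$$
For $r=1$, we have $N=J_1=o(n)$ directly. We use these $N$ coordinates and one more, called $x_0$. The remaining coordinates are independent Gaussians, over which we average every query.

Draw independent uniform keys $v_1,\dots,v_r$ and a uniform sign $s$. Let $\mathcal L_j$ be the lift with key $v_j$, followed when $j<r$ by the change of basis in Lemma 8. The measures $B_j$ do not depend on the keys or on $s$.

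**Cancelling the moments.** Fix a threshold $b\in\mathbf R$. On the line, let $\Phi=2\cdot\mathbf 1[sx>b-\alpha]\,\gamma$, and let $\mu_b$ be its mass. This mass does not depend on $s$.

The measure $\Phi-\mu_b\gamma$ has mass zero and bounded moments up to degree $k$. Also, a polynomial $g=\sum_{\ell\le k}g_\ell x^\ell$ satisfies $|g_\ell|\le C\sigma_1^{-\ell}\,\mathbf E_{B_1}|g|$. By (D) and the choice of $\sigma_1$, there is an $h_1$ with $|h_1|\le1$ such that
$$\Lambda_1=\Phi-\mu_b\gamma-\alpha h_1B_1$$
has vanishing moments up to degree $k$.

Let $C_0$ bound the constants in Lemma 8(a), and put $\alpha_j=C_0^{j-1}\alpha$. For $j<r$, (D) gives an $h_{j+1}$ with $|h_{j+1}|\le C_0$ such that
$$\Lambda_{j+1}=\alpha_j\big(\mathcal L_jB_j-h_{j+1}B_{j+1}\big)$$
also has vanishing moments up to degree $k$. The measure $\Lambda_1$ depends only on $s$ and $b$, and $\Lambda_{j+1}$ depends only on $v_j$.

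Define nonnegative measures by
$$\Pi_1=\Phi+\alpha(1-h_1)B_1,\qquad\Pi_{j+1}=\mathcal L_j\Pi_j+\alpha_j(C_0-h_{j+1})B_{j+1},\qquad P_b=\mathcal L_r\Pi_r.$$
By (L1) and induction,
$$P_b=\mu_b\gamma+\alpha_r\mathcal L_rB_r+\sum_{j=1}^r\mathcal L_r\cdots\mathcal L_j\Lambda_j.\tag{7}$$
In particular, $P_b$ has mass $\mu_b+\alpha_r$.

**The target.** Let $x(z)$ be the real number recovered from $z\in\mathbf R^N$ by undoing all $r$ lifts. By construction,
$$P_b\ge\mathcal L_r\cdots\mathcal L_1\Phi=2\cdot\mathbf 1[s\,x(z)>b-\alpha]\,\gamma.$$
Applying Lemma 6 at each level gives a unit vector $u$, depending only on the keys, with $\|x(z)-u\cdot z\|_{L^k(\gamma)}\le C\alpha/\kappa$. Hence
$$\Pr_\gamma\big[\,|x(z)-u\cdot z|>\alpha\,\big]\le C\kappa^{-k}.\tag{8}$$

The target has normal $w_s=(\cos\pi\epsilon,\ s\,u\sin\pi\epsilon)$. Its positive side is the set where $s\,u\cdot z>b(x_0)$, with $b(x_0)=-x_0\cot\pi\epsilon$.

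Define a measure $\tilde P$ by integrating the following measures on $z$ against the Gaussian law of $x_0$:

- if $|b(x_0)|\le\kappa$, use $P_{b(x_0)}$;
- otherwise, use $2\cdot\mathbf 1[x_0>0]\,\gamma$.

The first case has probability at most $C\epsilon\kappa$. So the mass of $\tilde P$ is at most $1+C\epsilon\kappa\alpha+C\kappa^{-k}$, and it does not depend on $s$ or on the keys.

By (8) and the Gaussian tail bound, adding mass at most $C\kappa^{-k}$ to $\tilde P$ makes it dominate $2\cdot\mathbf 1[w_s\cdot(x_0,z)>0]\,\gamma$. Add this mass and normalize to obtain $P'$. Since $\epsilon\kappa\alpha+\kappa^{-k}=o(\eta)$, condition (3) holds for large $n$. Moreover, $P'$ is within $C\kappa^{-k}$ in total variation of $\tilde P$ divided by its mass.

### 3.4 Proof of Theorem 2

Consider an *ideal run* of the algorithm, defined as follows. In round $i$, delete the terms $j\le r-i+1$ from the sum in (7). Answer each query by its integral against the resulting version of $\tilde P$, divided by the mass of $\tilde P$.

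The answers in round $i$ then involve only the keys $v_{r-i+1},\dots,v_r$. They never involve $s$, because $\Lambda_1$ is always deleted. It follows that the queries of round $i$ depend only on the algorithm's coins and on the keys $v_{r-i+2},\dots,v_r$.

We claim that the ideal answers are valid with high probability. Take a query in round $i$ and a deleted term $j\le r-i+1$. Condition on $x_0$, on $s$, on the coins, and on every key except $v_j$. This fixes the query, the measure $\Lambda_j$, and the lifts $\mathcal L_{j+1},\dots,\mathcal L_r$.

Averaging the query over those lifts gives a fixed function with values in $[-1,1]$. By Lemma 7 with $\sigma=\sigma_j$, the expected absolute contribution of term $j$ is at most $C(\kappa^{-k}+T(\Lambda_j))$.

To bound $T(\Lambda_j)$, note that $B_j$ has no mass outside the cube $\|x\|_\infty\le\sigma_j$. Outside that cube, $|\Lambda_1|$ is at most $C\gamma$. For $j\ge2$, (L2) shows that the same bound holds for $|\Lambda_j|$ after averaging over $v_{j-1}$. Since $m_j\le n$ and $\sigma_j\ge n^{\Omega(1)}$, we get $\mathbf E\,T(\Lambda_j)\le\kappa^{-k}$ for large $n$.

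Each ideal answer therefore differs from the true expectation under $P'$ by at most $C\kappa^{-k}$ on average. By Markov's inequality and a union bound, all ideal answers are within tolerance $n^{-D}$, except with probability $Cn^{2D}\kappa^{-k}=o(1)$.

Let the oracle return the ideal answer when it is within tolerance, and the true expectation otherwise. This oracle is valid, and its run coincides with the ideal run with probability $1-o(1)$.

Given the keys, the output of the ideal run is independent of $s$. The normals $w_{+1}$ and $w_{-1}$ make an angle $2\pi\epsilon$, so their halfspaces disagree with probability $2\epsilon$. No hypothesis has error less than $\epsilon$ for both. The algorithm thus has error at least $\epsilon$ with probability at least $1/2-o(1)$. By averaging, this holds for some fixed choice of $s$ and the keys. □

## 4 Conclusion

Under the uniform distribution, the first round of outlier removal halves the noise exponent and every later round multiplies it by $2/3$. No other use of those rounds does better. Our bounds are for fixed $r$, and they leave a factor $n^{o(1)}$ in the noise rate undetermined. The algorithm makes $n^{O(2^r)}$ queries, and we do not know whether the degree of this polynomial must grow with $r$.

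A natural next problem is the other setting of [14], an unknown isotropic log-concave distribution. Theorem 2 applies there, since its proof also covers Gaussian examples. Our algorithm does not, because it subtracts the known contribution of the clean data. Are the optimal exponents the same when that contribution is unknown?

## References

[1] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.

[2] P. Awasthi, M.-F. Balcan, and P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 63(6), 2017.

[3] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *Proc. STOC*, 2020.

[4] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *Proc. NeurIPS*, 2019.

[5] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *Proc. FOCS*, 2016.

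[6] I. Diakonikolas, D. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. In *Proc. ICML*, 2022.

[7] I. Diakonikolas, D. Kane, L. Ren, and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. In *Proc. NeurIPS*, 2023.

[8] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. FOCS*, 2017.

[9] I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In *Proc. STOC*, 2018.

[10] Y. Dong, S. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In *Proc. NeurIPS*, 2019.

[11] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 37(6):1777–1805, 2008.

[12] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 40(3):793–826, 2011.

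[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6):983–1006, 1998.

[14] A. Klivans, P. Long, and R. Servedio. Learning halfspaces with malicious noise. *JMLR*, 10:2715–2740, 2009.

[15] A. Klivans, K. Stavropoulos, K. Tian, and A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.

[16] K. Lai, A. Rao, and S. Vempala. Agnostic estimation of mean and covariance. In *Proc. FOCS*, 2016.

[17] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10(4):451–463, 1994.

[18] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[19] G. Pisier. Grothendieck's theorem, past and present. *Bull. AMS*, 49(2):237–323, 2012.

[20] N. Temme. Asymptotic inversion of the incomplete beta function. *J. Comput. Appl. Math.*, 41:145–157, 1992.

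## A Definitions and Preliminaries

### A.1 Queries and rounds

The clean distribution $\mathcal U_f$ is the law of $(x,f(x))$ for $x\sim\mathcal U$. The noise $Q$ is any fixed distribution on labeled points of the sphere, and $P=(1-\eta)\mathcal U_f+\eta Q$.

A *query* is a Borel function $\phi(x,y)$ with values in $[-1,1]$. An oracle is *valid* if it answers every query with a number that is within the tolerance of $\mathbf E_P\phi$. An *$r$-round algorithm* submits $r$ lists of queries. Each list is determined by the algorithm's coins and the answers to earlier lists.

The algorithm *learns to error $\epsilon$* if, for every target, every $Q$ and every valid oracle, its hypothesis $h$ satisfies $\Pr_{\mathcal U}[h\ne f]\le\epsilon$ with probability at least $2/3$. For polynomial time, we also require efficiently computable queries and inverse polynomial tolerance.

### A.2 Hermite tensors

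The symmetric tensors $H_q(x)$ are defined by
$$\mathcal G(s)=e^{s\cdot x-\|s\|^2/2}=\sum_q\frac{\langle H_q(x),s^{\otimes q}\rangle}{q!}.$$
We use three standard facts, for bounded $q$.

**(H1)** If $\|x\|=\sqrt n$, then $\|H_q(x)\|\le Cn^{q/2}$. For every tensor $A$ of order $q$, we have $\mathbf E_\gamma\langle A,H_q\rangle^2\le q!\,\|A\|^2$.

**(H2)** For every symmetric tensor $A$ of order $q$,
$$\langle A,H_q(x)\rangle^2=\sum_{i=0}^q(q-i)!\binom qi^2\big\langle A,(H_{2i}(x)\otimes I)A\big\rangle.$$

**(H3)** Divide the slots of $H_q(x)$ into the first $i$ and the last $q-i$. Then $H_q(x)$ is a sum over the partial matchings between the two groups. A matching of size $p$ contributes $(-1)^pH_{i-p}(x)\otimes H_{q-i-p}(x)$ on the unmatched slots, and an identity matrix on each matched pair.

The first bound in (H1) holds because $H_q$ is a sum of boundedly many tensors $\pm I^{\otimes p}\otimes x^{\otimes(q-2p)}$, with their slots permuted. The second follows from $\mathbf E_\gamma[\mathcal G(s)\mathcal G(t)]=e^{s\cdot t}$. Facts (H2) and (H3) follow by comparing coefficients in
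$$\mathcal G(s)\mathcal G(t)=e^{s\cdot t}\,\mathcal G(s+t)\qquad\text{and}\qquad\mathcal G(s+t)=e^{-s\cdot t}\,\mathcal G(s)\mathcal G(t).$$

## B Proof of Lemma 5

The argument is an asymptotic inversion in the style of Temme [20]. Since $|\tau|\le1$, it suffices to prove both bounds for $|y|\le y_0$, where $y_0>0$ is a small constant.

A coordinate $t$ of a uniform point of $\mathbb S^{J-1}$ has density $c_J(1-t^2)^{(J-3)/2}$, with $c_J=O(\sqrt J)$. Let
$$\psi(w)=\mathrm{sign}(w)\sqrt{1-e^{-w^2}}.$$
This function is odd, is analytic near zero, and equals $w+O(w^3)$. The variable $W=\psi^{-1}(t)$ has density $c_J\exp(-Jw^2/2+a(w))$, where $a(w)=3w^2/2+\log\psi'(w)$ is even and analytic near zero.

We seek a substitution $w(y)=y+\sum_{i=1}^kJ^{-i}w_i(y)$, with each $w_i$ odd, analytic and independent of $J$, for which
$$-\tfrac J2\big(w(y)^2-y^2\big)+a(w(y))+\log w'(y)$$
is constant in $y$ up to $O(J^{-k})$. The coefficient of $J^{1-i}$ in this expression is $-y\,w_i(y)+e_i(y)$. Here $e_i$ is even and analytic, and is determined by $w_1,\dots,w_{i-1}$. So we may take $w_i(y)=(e_i(y)-e_i(0))/y$.

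Choose $y_0$ so that all these functions are analytic on a neighborhood of $[-3y_0,3y_0]$. For large $J$, the map $w$ is increasing on this interval. There, the density of $w^{-1}(W)$ is proportional to $(1+O(J^{-k}))\,e^{-Jy^2/2}$.

The probability that $W$ falls outside the image of the interval is $O(\sqrt J\,e^{-9Jy_0^2/2})$. Consequently, for a standard Gaussian $g$ and $0\le y\le2y_0$,
$$\Pr[t>\psi(w(y))]=\big(1+O(J^{-k})\big)\Pr[g>\sqrt J\,y].$$

On $[0,\infty)$, the logarithm of the Gaussian tail has derivative at most $-\sqrt{2/\pi}$. Hence $\tau^{-1}(\psi(w(y)))=\sqrt J\,y+O(J^{-k})$. The first $k+1$ derivatives of $\psi\circ w$ are bounded uniformly in $J$. Using also that both maps are odd, we obtain
$$\tau(\sqrt J\,y)=\psi(w(y))+O(J^{-k})\qquad(|y|\le y_0).$$

The first bound of the lemma follows because $\psi(w(y))=y+O(|y|^3+J^{-1})$. For the second, take $q$ to be the Taylor polynomial of $\psi\circ w$ of degree $k$ at zero. □
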